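# Distributionally robust total flow time scheduling with dependent jobs: an exact polynomial algorithm for fixed numbers of machines and negative factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study total flow time scheduling of dependent jobs on identical machines, where the objective is the mean plus an $\ell_p$ regularization term. The case $p=2$ comes from distributionally robust optimization, and $p=1$ has been proposed as its tractable substitute. We prove that the $\ell_2$ problem is solvable exactly in polynomial time when the number of machines is fixed and the covariance is given as a diagonal matrix minus a positive semidefinite matrix of fixed rank. Such matrices arise when a few known workloads are split at random among the jobs. For the same matrices and arbitrarily many machines, the running time is quasi-polynomial. The algorithm rests on a new bound for multi-parametric assignment problems whose costs are quadratic in the position. We also prove that the $\ell_1$ problem is NP-hard, which answers a question of Novak, Gnatowski and Sucha. In fact, for a fixed number of machines the two norms behave in opposite ways. One factor creating negative correlations makes $\ell_1$ hard and leaves $\ell_2$ polynomial, while one factor creating positive correlations does the reverse.

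*Keywords:* scheduling, distributionally robust optimization, correlated processing times, parametric assignment, computational complexity

## 1. Introduction

Uncertain processing times are seldom independent. Suppose that a data set of known size is divided among several jobs. The share of each job is uncertain, but if one job receives more, the others receive less. A risk-averse scheduler can use this dependence to reduce the variance of the schedule.

Novak, Gnatowski and Sucha [16] showed experimentally that correlations are worth exploiting. They also found the exact formulation with dependent jobs impractical beyond about a dozen jobs. They therefore replaced its $\ell_2$ norm by the $\ell_1$ norm, and attributed the remaining difficulty to large negative correlations. Their central question was whether the choice of the norm affects the complexity of the problem. We show that for dependent jobs it does, in both directions.

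### 1.1. Problem statement

Jobs $\mathcal J=\{1,\dots,n\}$, $n\ge2$, are processed without preemption on $m$ identical machines. Let $\pi_j$ be the position of job $j$ on its machine, counted from the end. For processing times $\tilde{\boldsymbol p}$, the total flow time is $\boldsymbol\pi^\intercal\tilde{\boldsymbol p}$. As in [4, 16], the set $\boldsymbol\Pi$ of schedules consists of all rearrangements of $(\lceil 1/m\rceil,\dots,\lceil n/m\rceil)$. Given a rational mean vector $\boldsymbol\mu$, covariance matrix $\boldsymbol\Sigma\succeq\mathbf 0$ and number $\gamma\ge0$, the problem is

$$\text{DR-PTFT}(\ell_p)\equiv\min_{\boldsymbol\pi\in\boldsymbol\Pi}\ \boldsymbol\mu^\intercal\boldsymbol\pi+\gamma\,\|\boldsymbol\Sigma^{1/2}\boldsymbol\pi\|_p. \tag{1.1}$$

For $p=2$, this is the deterministic reformulation [4] of the worst-case expected flow time over the ambiguity set of Delage and Ye [6]. The reformulation requires the non-negativity of processing times to be a non-binding constraint. This holds, e.g., if $\gamma\Sigma_{jj}^{1/2}\le\mu_j$ for all $j$. All our results are stated for (1.1).

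### 1.2. Covariance matrices with negative factors

We say that $\boldsymbol\Sigma\succeq\mathbf 0$ has *$r$ negative factors* if it is given, with rational data, as

$$\boldsymbol\Sigma=\operatorname{diag}(\boldsymbol d)-\boldsymbol F\boldsymbol W\boldsymbol F^\intercal,\qquad \boldsymbol F\in\mathbb Q^{n\times r},\quad \boldsymbol W\succeq\mathbf 0. \tag{1.2}$$

The entries of $\boldsymbol F$ may have any signs and sizes. Every covariance matrix has such a representation with $r\le n$, and independent jobs have one with $r=0$.

**Example 1.** If a fixed workload is split according to a Dirichlet or multinomial distribution with mean shares $\boldsymbol\alpha$, the covariance is proportional to $\operatorname{diag}(\boldsymbol\alpha)-\boldsymbol\alpha\boldsymbol\alpha^\intercal$. Thus, $r$ independently split workloads plus independent noise give $r$ negative factors. So do independent normal processing times conditioned on $r$ linear measurements, such as the totals of $r$ groups of jobs.

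### 1.3. Contributions and paper organization

The main contributions are:

1. an exact algorithm for DR-PTFT$(\ell_2)$ with a fixed number of negative factors, which is polynomial for fixed $m$ and quasi-polynomial for arbitrary $m$ (Theorem 1);
2. a bound of $n^{O(k\min\{m,\log n\})}$ on the number of schedules that are extreme with respect to $k$ linear criteria and one separable quadratic criterion (Theorem 2);
3. NP-hardness, for every fixed $m$, of DR-PTFT$(\ell_1)$ with one negative factor and of DR-PTFT$(\ell_2)$ with one positive factor (Proposition 2).

For fixed $m$, numbers $\alpha,\kappa>0$ and $\boldsymbol f>\mathbf 0$, the picture is as follows.

| Covariance | Correlations | $\ell_1$ | $\ell_2$ |
|---|---|---|---|
| $\alpha\boldsymbol I+\boldsymbol f\boldsymbol f^\intercal$ | positive | polynomial [16] | NP-hard |
| $\boldsymbol I-\kappa\boldsymbol f\boldsymbol f^\intercal$ | negative | NP-hard | polynomial |

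Section 2 reviews related work. Section 3 presents the algorithm and its analysis, and Section 4 the hardness results. Section 5 treats the trade-off between mean and variance, and Section 6 concludes.

*Notation.* Vectors and matrices are bold. A *point* is a real number, and an *assignment* is a bijection between a set of jobs and a set of points. Logarithms are binary.

## 2. Related work

### 2.1. Risk-averse total flow time scheduling

Daniels and Carrillo [5] introduced $\beta$-robust scheduling, which maximizes the probability that the total flow time meets a target. Exact methods for it and for its distributionally robust variants include constraint programming [20] and parametric search [21]. Chang *et al.* [4] introduced the parallel machine problem studied here and gave a finite algorithm for independent jobs.

Novak *et al.* [16] obtained a pseudopolynomial algorithm for independent jobs from non-linear bipartite matching [1]. For dependent jobs, they gave a randomized pseudopolynomial method after compressing the covariance to fixed rank. They also solved the $\ell_1$ problem by sorting when $\boldsymbol\Sigma^{1/2}\boldsymbol\pi\ge\mathbf 0$ on $\boldsymbol\Pi$, and left its general complexity open. We know of no earlier exact polynomial algorithm for the $\ell_2$ problem under (1.2), even for $m=r=1$.

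### 2.2. Parametric optimization

Minimizing a concave function by listing the vertices of a low-dimensional projection is a standard method [15, 17]. The difficulty is to bound their number. Polynomial bounds are known for polytopes with few edge directions [17, 18], but the assignment polytope has exponentially many. Its planar projections can have $n^{\Omega(\log n)}$ vertices, by Carstensen's construction for shortest paths [3, 10]. With one parameter, polynomial bounds also follow from bounded treewidth [7] or from small monotone formulas [10].

Our proof follows the formula approach of Hrubeš and Yehudayoff [10], but it needs several parameters and subtraction. It borrows Cartesian trees [19], the nesting property of Stirling permutations [8], superposition of matchings as in graphical condensation [12], and balanced splitting of trees [2]. The quasi-polynomial bound combines a decomposition in the style of Lawler [13] with halving in the style of Gusfield [9].

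## 3. Solving the $\ell_2$ formulation with negative factors

Section 3.1 reduces the problem to counting vertices, and Section 3.2 recasts this as a parametric assignment problem. In Section 3.3, we show that one reference assignment constrains the optimal solutions on a whole region of parameters. In Section 3.4, we use it to write the optimal value as a formula of logarithmic depth. Section 3.5 counts the affine pieces of such formulas.

### 3.1. Reduction to vertex enumeration

**Theorem 1.** *Fix $r$. If $\boldsymbol\Sigma$ is given in the form (1.2), then DR-PTFT$(\ell_2)$ can be solved exactly by a deterministic algorithm using $n^{O(\min\{m,\log n\})}$ arithmetic operations on numbers of polynomial length. The implied constant depends on $r$.*

For $\boldsymbol G\in\mathbb R^{n\times k}$, $k\ge1$, and $\boldsymbol d\in\mathbb R^n$, define

$$\mathcal P(\boldsymbol G,\boldsymbol d)=\operatorname{conv}\Big\{\Big(\boldsymbol G^\intercal\boldsymbol\pi,\ \sum_j d_j\pi_j^2\Big):\boldsymbol\pi\in\boldsymbol\Pi\Big\}\subset\mathbb R^{k+1}.$$

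**Theorem 2.** *The polytope $\mathcal P(\boldsymbol G,\boldsymbol d)$ has at most $n^{O(k\min\{m,\log n\})}$ vertices. The implied constant is absolute.*

*Proof of Theorem 1 from Theorem 2.* Let $\boldsymbol G=[\boldsymbol\mu\ \boldsymbol F]$ and write the points of $\mathcal P=\mathcal P(\boldsymbol G,\boldsymbol d)$ as $(y_0,\boldsymbol y,s)$. The objective equals

$$y_0+\gamma\sqrt{s-\boldsymbol y^\intercal\boldsymbol W\boldsymbol y}.$$

The radicand is concave and is non-negative at the points generating $\mathcal P$, hence on all of $\mathcal P$. So the objective is concave on $\mathcal P$ and attains its minimum at a vertex.

Minimizing a linear function over $\mathcal P$ is an ordinary assignment problem. The Hungarian method, with ties broken lexicographically by the coordinates, returns a vertex and a corresponding schedule. Start with one vertex. In each round, describe the convex hull of the known vertices by linear inequalities, and test each inequality by optimizing over $\mathcal P$. Either we find a new vertex, or the hull equals $\mathcal P$.

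The dimension is fixed, so the total work is polynomial in $n$ and the number of vertices. Finally, the objective values can be compared exactly by squaring. □

The rest of this section proves Theorem 2.

### 3.2. The parametric assignment problem

For $\boldsymbol\theta\in\mathbb R^k$, put $\boldsymbol a=\boldsymbol G\boldsymbol\theta$ and let the cost of job $j$ at point $x$ be

$$c_j(x)=a_jx+d_jx^2.$$

Each vertex of $\mathcal P$ is the unique minimizer of a linear function with coefficients $(\boldsymbol\theta,1)$ or $(\boldsymbol\theta,-1)$. Since $\boldsymbol d$ may be replaced by $-\boldsymbol d$, it suffices to count the vertices of the first kind. Choose one $\boldsymbol\theta$ for each of them, and a bounded open box $\Theta$ containing these parameters.

We now remove degeneracies. This is needed only in the analysis. For a small $\eta>0$, define

$$t_l=\lceil l/m\rceil+\eta l,\qquad u^q_l=\frac{t_l+\dots+t_{l+q-1}}{q}\qquad(l\ge1,\ 1\le q\le m).$$

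Thus $u^1=t$, and $u^m$ is an arithmetic progression with difference $h=1/m+\eta$. As $t$ is strictly increasing,

$$u^{q-1}_l<u^q_l<u^{q-1}_{l+1}\qquad(2\le q\le m). \tag{3.1}$$

Let $X$ be the set of all points $u^q_l$ and $u^m_l+h/2$ with $l\le n+1$. They are positive. Hence we can perturb $\boldsymbol d$ so that its entries are distinct and distinct assignments of $\mathcal J$ to points of $X$ have distinct values of $\sum_jd_jx_j^2$. Distinct assignments then have distinct costs as affine functions of $\boldsymbol\theta$.

If the perturbations are small, then at and near each chosen $\boldsymbol\theta$, an optimal assignment to $t_1,\dots,t_n$ still represents the corresponding vertex. Let $N_q$ be the number of assignments of $\mathcal J$ to $u^q_1,\dots,u^q_n$ that are uniquely optimal for some $\boldsymbol\theta\in\Theta$. It suffices to bound $N_1$.

Call job $i$ *heavier* than job $j$ if $d_i>d_j$. We have

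$$c_i(x)-c_j(x)=(d_i-d_j)\big((x-\tau_{ij})^2-\tau_{ij}^2\big),\qquad \tau_{ij}=-\frac{a_i-a_j}{2(d_i-d_j)}.$$

The *threshold* $\tau_{ij}$ is an affine function of $\boldsymbol\theta$.

We add two *auxiliary* jobs $\mathsf L$ and $\mathsf R$, lighter than all jobs of $\mathcal J$, with $d_{\mathsf L}\ne d_{\mathsf R}$ and constant $a_{\mathsf L}=-a_{\mathsf R}$. We take $a_{\mathsf L}$ so large that, for all $\boldsymbol\theta\in\Theta$ and every other job $j$, the function $c_{\mathsf L}-c_j$ is strictly increasing on $X$ and $c_{\mathsf R}-c_j$ is strictly decreasing on $X$.

Given finitely many jobs and points, each with a prescribed degree 1 or 2, a *plan* is a bipartite multigraph between the jobs and the points with these degrees. Its cost is the sum of $c_j(x)$ over its edges $(j,x)$. If an optimal plan contains $(i,x)$ and $(j,y)$, then exchanging the two points shows that

$$(c_i-c_j)(x)\le(c_i-c_j)(y). \tag{3.2}$$

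In particular, in an optimal plan on points of $X$, job $\mathsf L$ uses the leftmost point and job $\mathsf R$ the rightmost one, whenever they are present. The *span* of a job of degree 2 is the open interval between its two points.

**Lemma 1.** *In an optimal plan, let a point $y$ lie in the span of a job $i$.*

*(a) Every job using $y$ is heavier than $i$.*

*(b) If $y$ and $i$ are in different connected components, then all points in the component of $y$ lie in the span of $i$, and all its jobs are heavier than $i$.*

*Proof.* If a lighter job $j$ used $y$, then $c_i-c_j$ would be strictly convex, and (3.2) would fail for one of the two points of $i$. This proves (a).

For (b), let $j$ use $y$. Its other point, if any, is not a point of $i$. If that point were outside the span of $i$, then a point of $i$ would lie in the span of $j$. By (a), each of the two jobs would be heavier than the other. So the other point lies in the span of $i$, and we continue along the component. □

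### 3.3. Nested assignments and guides

Let $w:\mathcal J\to\mathbb R$ be injective, and call $w(i)$ the *mark* of job $i$. A *$w$-instance* $(J,S,z)$ consists of:

- a set $J\subseteq\mathcal J$ of $N$ jobs, with marks $b_1<\dots<b_N$;
- a set $S$ of $N+1$ points with $s_0<b_1<s_1<\dots<b_N<s_N$;
- a job $z$, possibly auxiliary, that is lighter than all jobs of $J$.

Its value $V(J,S,z)$ is the least cost of an assignment $\rho$ of $J\cup\{z\}$ to $S$. We call $\rho$ *nested* if, for every $i\in J$, no mark of a lighter job of $J$ lies between $w(i)$ and $\rho(i)$.

**Definition (Guide).** Let $Y$ be a set of $n+1$ points alternating in this way with all $n$ marks. We call $w$ a *guide for $Y$ at $\boldsymbol\theta$* if every $w$-instance with $S\subseteq Y$ has a nested optimal assignment at $\boldsymbol\theta$.

Guides come from two sources. The first allows the points to move, and the second allows the parameter to move.

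**Lemma 2.** *Suppose that, at $\boldsymbol\theta$, the map $w$ is the unique optimal assignment of $\mathcal J$ to $w(\mathcal J)$. Then every $w$-instance has a nested optimal assignment at $\boldsymbol\theta$.*

*Proof.* Take an optimal plan in which the jobs of $J$ have degree 2, while $z$ and the points of $S\cup w(J)$ have degree 1. By Lemma 1(b), the points in the span of $i\in J$ are paired up by heavier jobs. Their number is therefore even, so $i$ uses one mark and one point of $S$.

Hence the plan splits into an assignment of $J$ to $w(J)$ and an assignment $\rho$ of $J\cup\{z\}$ to $S$. Both are optimal, as otherwise the plan could be improved. By uniqueness, the first is the restriction of $w$. Lemma 1(a) now shows that $\rho$ is nested. □

**Lemma 3.** *Let $Y=\{u^m_1,\dots,u^m_{n+1}\}$. Suppose that, at $\boldsymbol\theta^0$, the map $w$ is the unique optimal assignment of $\mathcal J$ to the midpoints $u^m_l+h/2$, $l\le n$. Suppose also that, for each pair of jobs including the auxiliary ones, the values $\tau_{ij}(\boldsymbol\theta)$ and $\tau_{ij}(\boldsymbol\theta^0)$ differ by less than $h/4$, or are both below $\min Y-h$, or are both above $\max Y+h$. Then $w$ is a guide for $Y$ at $\boldsymbol\theta$.*

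*Proof.* Fix a $w$-instance $(J,S,z)$ with $S\subseteq Y$, and an optimal assignment $\rho$ at $\boldsymbol\theta$. We will place $\rho$ between two nested assignments.

Let $\boldsymbol a^0$ and $\boldsymbol a$ be the linear coefficients at $\boldsymbol\theta^0$ and $\boldsymbol\theta$, and put $\boldsymbol a^\pm=\boldsymbol a^0\mp(h/2)\boldsymbol d$. The thresholds of $\boldsymbol a^\pm$ are $\tau_{ij}(\boldsymbol\theta^0)\pm h/4$. Up to a constant for each job, using $\boldsymbol a^\pm$ is the same as using $\boldsymbol a^0$ and shifting $S$ by $\mp h/4$. This shift moves no point across a mark. So Lemma 2 gives nested assignments $\rho^\pm$ that are optimal for $\boldsymbol a^\pm$.

Move the coefficients linearly from $\boldsymbol a^-$ to $\boldsymbol a$, and then to $\boldsymbol a^+$. Each threshold either increases strictly or stays outside $[\min Y,\max Y]$. Following the optimum gives a finite sequence of assignments from $\rho^-$ through $\rho$ to $\rho^+$. Any two consecutive members $\rho',\rho''$ are both optimal at some moment, and $\rho'$ is optimal just before that moment or $\rho''$ is optimal just after it.

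Every bipartite multigraph with all degrees 2 splits into two assignments. Hence the union of $\rho'$ and $\rho''$ is an optimal plan at that moment. Consider one of its cycles, with points $p_1<\dots<p_q$ and $q\ge2$. By Lemma 1(a), the endpoints of two spans never interleave strictly. A cycle with this property visits its points in cyclic order. So it consists of a job $i_0$ using $p_1,p_q$ and jobs $i_s$ using $p_s,p_{s+1}$ for $1\le s<q$. The job $i_0$ is the lightest of them, by Lemma 1(a) if $q\ge3$ and by choice of labels if $q=2$.

By (3.2), the strictly convex function $c_{i_s}-c_{i_0}$ is no larger at $p_{s+1}$ than at $p_1$, and no larger at $p_s$ than at $p_q$. Thus $p_1<\tau_{i_si_0}<p_q$, so all these thresholds are strictly increasing.

The cycle carries two matchings. The cost of the one with $i_0$ at $p_1$, minus the cost of the one with $i_0$ at $p_q$, is

$$\sum_{s=1}^{q-1}(d_{i_s}-d_{i_0})(p_{s+1}-p_s)(p_s+p_{s+1}-2\tau_{i_si_0}).$$

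This quantity is zero at the moment considered and is strictly decreasing. Therefore, in passing from $\rho'$ to $\rho''$, job $i_0$ moves from $p_q$ to $p_1$ and each $i_s$ moves from $p_s$ to $p_{s+1}$.

For a number $\lambda$ and a mark $b$, let $\nu_\rho(\lambda,b)$ count the jobs $i$ with $d_i>\lambda$ and $\rho(i)<b$. A cycle that crosses $b$ moves one job across it to the left and one heavier job to the right. Hence

$$\nu_{\rho^-}(\lambda,b)\ge\nu_\rho(\lambda,b)\ge\nu_{\rho^+}(\lambda,b).$$

Let $b=w(j)$ with $j\in J$ and $d_j\le\lambda$. By nestedness, both outer counts equal $|\{i\in J:d_i>\lambda,\ w(i)<b\}|$, so the middle one does too. Given $i\in J$ heavier than $j$, compare this equality for $\lambda=d_i$ and for $\lambda$ slightly below $d_i$. It follows that $\rho(i)<b$ if and only if $w(i)<b$. Thus $\rho$ is nested. □

### 3.4. A formula of logarithmic depth

A guide still leaves exponentially many nested assignments. The next lemma lets us choose a point $x$ and a job $z$ in separate subproblems. This is what keeps the branching of our recursion constant.

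**Lemma 4.** *Let $M\subseteq\mathcal J$ and $Z\subseteq X$ with $|M|=|Z|$. For $x\in X\setminus Z$ and a job $z$ lighter than all jobs of $M$, let $\varphi(x,z)$ be the least cost of assigning $M\cup\{z\}$ to $Z\cup\{x\}$. If $x\le x'$ are points of $X$ and $[x,x']\cap Z=\emptyset$, then*

$$\varphi(x,z)\le\varphi(x,\mathsf R)-\varphi(x',\mathsf R)+\varphi(x',z). \tag{3.3}$$

*Equality holds if $z$ uses a point to the right of $x$ in some assignment attaining $\varphi(x,z)$. The mirror statement holds with $\mathsf L$.*

*Proof.* We may assume $x<x'$ and $z\ne\mathsf R$. Consider plans in which $M$ and $Z$ have degree 2, while $x,x',z,\mathsf R$ have degree 1. Such a plan consists of even cycles and two paths. The ends of the paths are paired in one of three ways:

$$\text{(i) } \{x,z\},\{x',\mathsf R\};\qquad\text{(ii) } \{x,x'\},\{z,\mathsf R\};\qquad\text{(iii) } \{x,\mathsf R\},\{x',z\}.$$

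Color the edges of each component alternately with two colors. In cases (i) and (ii), we can split the plan in this way into assignments for $(x,z)$ and $(x',\mathsf R)$. In case (ii), we can also split it into assignments for $(x,\mathsf R)$ and $(x',z)$.

In an optimal plan, $\mathsf R$ uses the rightmost point $e$. Suppose that (iii) occurs. Then $x<x'<e$, so $x'$ lies in the span of a job of $M$ on the path from $x$ to $e$. By Lemma 1(b), $z$ is heavier than this job, a contradiction. So the optimal cost of a plan is $\varphi(x,z)+\varphi(x',\mathsf R)$. There is also a plan of cost $\varphi(x,\mathsf R)+\varphi(x',z)$, which proves (3.3).

For equality, take an optimal assignment for $(x,z)$ in which $z$ uses a point $y>x$. Then $y>x'$. Its union with an optimal assignment for $(x',\mathsf R)$ is an optimal plan. If this plan were of type (i), then $x'$ would lie in the span of a job on the path from $x$ to $y$. By Lemma 1(b), so would the rightmost point $e$, which is impossible. So the plan is of type (ii), and its second splitting gives the reverse inequality. □

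A *formula* is a binary tree whose leaves are affine functions of $\boldsymbol\theta$ and whose internal nodes are the operations $+$, $-$ and $\min$.

**Proposition 1.** *Let $Y\subseteq X$ consist of $n+1$ points alternating with the marks of $w$. There is a formula of depth $O(\log n)$ that equals $V(\mathcal J,Y,\mathsf R)$ at every $\boldsymbol\theta\in\Theta$ at which $w$ is a guide for $Y$.*

*Proof.* We treat all $w$-instances $(J,S,z)$ with $S\subseteq Y$. Let $N=|J|$. For $N<10$, take the minimum over all assignments. For $N\ge10$, it suffices to express the value, with a bounded number of operations, through affine functions and values of such instances with at most $9N/10$ jobs in place of $J$. The expression must not depend on $\boldsymbol\theta$.

Let $T$ be the Cartesian tree of the instance. Its root is the lightest job of $J$. Its two subtrees are built recursively from the marks and points on either side of that job's mark, and its leaves are the points of $S$. We write $V(T,z)$ for the value, $T_v$ for the subtree at $v$, and $|T_v|$ for its number of jobs. Replacing $T_v$ by one of its own subtrees or leaves $A$ gives the tree of another $w$-instance, denoted $T[v\to A]$.

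The marks flanking a subtree belong to its ancestors, which are lighter. So in a nested assignment, every job of $J$ uses a leaf below it. Consequently, the jobs of any subtree use all its leaves but one. This *spare* leaf is used by an ancestor of the subtree or by $z$.

*Case 1: some node $v$ has child subtrees $A,B$ with $|A|,|B|\ge N/10$.* Then

$$V(T,z)=\min\big\{V(A,v)+V(T[v\to B],z),\ \ V(B,v)+V(T[v\to A],z)\big\}.$$

Indeed, both terms are costs of feasible assignments. A nested optimal assignment attains the first or the second, according to whether $v$ uses a leaf of $A$ or of $B$. All four trees have at most $9N/10$ jobs.

*Case 2: there is no such node.* Descend from the root, always to a larger child. Each step loses fewer than $N/10+1\le N/5$ jobs. So we meet a node $v$ and later a node $u$ with

$$3N/5<|T_v|\le4N/5,\qquad N/5<|T_u|\le2N/5.$$

Let $M$ and $Z$ be the jobs and points of $T_v$ outside $T_u$. Split them into $M_{\mathsf L},Z_{\mathsf L}$ to the left of $T_u$ and $M_{\mathsf R},Z_{\mathsf R}$ to its right. Let $x_{\mathsf L}$ and $x_{\mathsf R}$ be the leftmost and rightmost leaves of $T_u$. The least cost of assigning $M_{\mathsf L}$ to $Z_{\mathsf L}$ and $M_{\mathsf R}$ to $Z_{\mathsf R}$ is

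$$\Gamma=V(M_{\mathsf L},Z_{\mathsf L}\cup\{x_{\mathsf L}\},\mathsf R)-c_{\mathsf R}(x_{\mathsf L})+V(M_{\mathsf R},Z_{\mathsf R}\cup\{x_{\mathsf R}\},\mathsf L)-c_{\mathsf L}(x_{\mathsf R}).$$

Define

$$\begin{aligned}E_0&=\Gamma+V(T[v\to T_u],z),\\ E_\sigma&=V(T_v,\sigma)-V(T_v[u\to x_\sigma],\sigma)+V(T[u\to x_\sigma],z),\qquad\sigma\in\{\mathsf L,\mathsf R\}.\end{aligned}$$

Every tree involved has at most $4N/5$ jobs. It remains to prove that

$$V(T,z)=\min\{E_0,E_{\mathsf L},E_{\mathsf R}\}. \tag{3.4}$$

Let $x$ range over the leaves of $T_u$, and let $z'$ range over $z$ and the proper ancestors of $v$. Let $g(x)$ be the least cost of assigning the jobs of $T_u$ to its leaves other than $x$. Let $H(z')$ be the least cost of assigning the jobs of $J\cup\{z\}$ outside $T_v$, except $z'$, to the points outside $T_v$. Define $\varphi$ as in Lemma 4. Since nested optimal assignments exist,

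$$\begin{aligned}V(T,z)&=\min_{x,z'}\ \{g(x)+\varphi(x,z')+H(z')\},\\ V(T_v,\sigma)&=\min_x\ \{g(x)+\varphi(x,\sigma)\},\\ V(T[u\to x_\sigma],z)&=\min_{z'}\ \{\varphi(x_\sigma,z')+H(z')\}.\end{aligned}$$

Also, $V(T_v[u\to x_\sigma],\sigma)=\varphi(x_\sigma,\sigma)$. Hence

$$E_\sigma=\min_{x,z'}\ \big\{g(x)+\big[\varphi(x,\sigma)-\varphi(x_\sigma,\sigma)+\varphi(x_\sigma,z')\big]+H(z')\big\}.$$

Lemma 4 gives $E_\sigma\ge V(T,z)$. Moreover, $E_0\ge V(T,z)$, because $E_0$ is the cost of a feasible assignment.

Conversely, take a nested optimal assignment. Let $x$ be the spare leaf of $T_u$, and let $z'$ use the spare leaf $y$ of $T_v$. The restriction to $M\cup\{z'\}$ attains $\varphi(x,z')$. If $y>x$, the equality case of Lemma 4 gives $E_{\mathsf R}\le V(T,z)$. If $y<x$, it gives $E_{\mathsf L}\le V(T,z)$.

If $y=x$, then $x$ is the spare leaf of every subtree on the path from $u$ to $v$. So each job on this path above $u$, together with the jobs of its child subtree off the path, uses exactly the leaves of that child subtree. Thus $M_{\mathsf L}$ uses $Z_{\mathsf L}$ and $M_{\mathsf R}$ uses $Z_{\mathsf R}$, which gives $E_0\le V(T,z)$. This proves (3.4). □

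### 3.5. Counting the optimal assignments

We use the following consequence of Helly's theorem [14, Lemma 8.1.2]. If finitely many compact convex sets in $\mathbb R^k$ have a common point, then the lexicographic minimum of their intersection is the lexicographic minimum of the intersection of at most $k$ of them.

**Lemma 5.** *For a formula of depth $s$, the box $\Theta$ can be partitioned, up to a null set, into at most $8^{ks}$ open convex cells on each of which the formula is affine.*

*Proof.* Associate a subdivision with each formula. A leaf has the single cell $\Theta$. At an operation, overlay the subdivisions of the two arguments. For $\min$, also cut each cell into at most two parts, according to which argument is smaller. Let $C(s)$ be the largest number of cells in the overlay of the subdivisions of $k$ formulas of depth at most $s$. Then $C(0)=1$.

Take $k$ formulas of depth at most $s$ and overlay the $2k$ subdivisions of their arguments, adding trivial subdivisions if needed. Choose one point in each cell of this overlay. For each cell of each of the $2k$ subdivisions, form the convex hull of the chosen points that it contains.

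Each cell of the overlay contains the non-empty intersection of its $2k$ hulls. Label the cell by the lexicographic minimum of this intersection. Distinct cells get distinct labels. By the cited fact, a label is determined by $k$ of the subdivisions and one cell of their overlay. So there are at most $\binom{2k}{k}C(s-1)$ cells.

The $k$ top operations cut each cell into at most $2^k$ parts. Hence $C(s)\le8^kC(s-1)$. □

*Proof of Theorem 2.* Suppose that, on an open set $U\subseteq\Theta$, the optimal cost of assigning $\mathcal J$ to $u^q_1,\dots,u^q_n$ equals a formula of depth $s$. An assignment that is uniquely optimal somewhere in $U$ is optimal on an open set, so its cost is one of the affine pieces of the formula. Distinct assignments have distinct cost functions. By Lemma 5, there are at most $8^{ks}$ such assignments.

For $Y_q=\{u^q_1,\dots,u^q_{n+1}\}$, this optimal cost is $V(\mathcal J,Y_q,\mathsf R)-c_{\mathsf R}(u^q_{n+1})$. By Proposition 1, any open set on which one map $w$ is a guide for $Y_q$ therefore contributes at most $n^{O(k)}$ to $N_q$.

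*The bound $n^{O(km)}$.* Take the grid of step $h/4$ from $\min Y_m-h$ to $\max Y_m+h$. Cut $\Theta$ by the hyperplanes on which a non-constant threshold equals a grid value. There are $O(n^3)$ hyperplanes and hence $n^{O(k)}$ open cells. In each cell, choose $\boldsymbol\theta^0$ at which the optimal assignment to the midpoints is unique. By Lemma 3, this assignment is a guide for $Y_m$ on the whole cell. Thus $N_m\le n^{O(k)}$.

Now let $2\le q\le m$. The sets on which one assignment to $u^q_1,\dots,u^q_n$ is uniquely optimal are $N_q$ open sets with dense union. By (3.1) and Lemma 2, that assignment is a guide for $Y_{q-1}$ on its set. Hence $N_{q-1}\le n^{O(k)}N_q$, and so $N_1\le n^{O(km)}$.

*The bound $n^{O(k\log n)}$.* Cut $\Theta$ into $n^{O(k)}$ open cells on which the sign of every $\tau_{ij}-t_l$ is constant, and fix one cell. Consider any $N\ge6$ jobs of $\mathcal J$, any $N$ of the points $t_1,\dots,t_n$, and an assignment $\rho$ between them that is optimal at some parameter in the cell. If $i$ is heavier than $j$, then (3.2) gives $|\rho(i)-\tau_{ij}|\le|\rho(j)-\tau_{ij}|$. Therefore

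$$\rho(i)>\rho(j)\iff\tau_{ij}>\rho(j). \tag{3.5}$$

List the jobs in the order of $\rho$. Split the list at its lightest job and keep a larger part, repeating until at most $2N/3$ jobs remain. The resulting block has at least $N/3-1/2\ge N/4$ jobs, all heavier than the one or two jobs flanking it. By (3.5), its jobs and points are determined by the flanking jobs and their points.

So there is a list of $O(N^4)$ candidate blocks, fixed throughout the cell. Keep those with equally many jobs and points, between $N/4$ and $2N/3$ of each. The optimal cost is the minimum, over these candidates, of the optimal cost of the block plus that of its complement. Both parts have at most $3N/4$ jobs.

Recursion gives a formula of depth $O(\log^2n)$ on the cell. By the first paragraph, $N_1\le n^{O(k\log n)}$. □

## 4. Complexity of the two norms with one factor

Both hardness proofs start from one linear equation over $\boldsymbol\Pi$.

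**Lemma 6.** *For every fixed $m$, it is NP-hard to decide, given a positive integer vector $\boldsymbol f$ and an integer $\beta>f_1$, whether $\boldsymbol f^\intercal\boldsymbol\pi=\beta$ for some $\boldsymbol\pi\in\boldsymbol\Pi$. This holds even if every solution has $\pi_1=1$.*

*Proof.* We reduce from Subset Sum [11], with positive integers $s_1,\dots,s_q$ and target $0<s\le\sum_is_i$. Let $n=m(2q+1)$. We divide the jobs into groups, numbered $g=1,2,\dots$, and give each group a target $b_g$:

- for each $i\le q$, one pair $\{j_i,j_i'\}$ with target $4i+1$;
- $m$ singletons with target 1, one of which is job 1;
- for each $l\in\{2,\dots,2q+1\}$, $m-1$ singletons with target $l$.

Put $B=(4q+2)(1+\sum_is_i)$. For a job $j$ in group $g$, let $f_j=B^g$, increased by $s_i$ if $j=j_i$. Let $\beta=\sum_gb_gB^g+\sum_i2is_i+s$.

There are no carries in base $B$, so in any solution the positions of each group sum to its target. The singletons then leave one copy of each of $2,\dots,2q+1$. By induction on $i$, pair $i$ uses $\{2i,2i+1\}$. The last digit is correct exactly when the numbers $s_i$ with $\pi_{j_i}=2i+1$ sum to $s$. □

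**Proposition 2.** *For every fixed $m$:*

*(a) DR-PTFT$(\ell_2)$ is NP-hard for $\boldsymbol\Sigma=\alpha\boldsymbol I+\boldsymbol f\boldsymbol f^\intercal$ with $\alpha>0$ and $\boldsymbol f>\mathbf 0$;*

*(b) DR-PTFT$(\ell_1)$ is NP-hard for $\boldsymbol\Sigma=\boldsymbol I-\kappa\boldsymbol g\boldsymbol g^\intercal\succ\mathbf 0$ with $\kappa>0$ and $\boldsymbol g>\mathbf 0$.*

*Proof.* Take an instance from Lemma 6. Both $\mathbf 1^\intercal\boldsymbol\pi$ and $Q=\|\boldsymbol\pi\|_2^2$ are constant on $\boldsymbol\Pi$. The constant $C$ below does not affect which schedules are optimal, and we choose it so that $\gamma\Sigma_{jj}^{1/2}\le\mu_j$ for all $j$.

(a) Set $\alpha=9\beta^2/(16Q)$, $\gamma=5$ and $\boldsymbol\mu=C\mathbf 1-4\boldsymbol f$. With $y=\boldsymbol f^\intercal\boldsymbol\pi$, the objective is a constant plus

$$-4y+5\sqrt{9\beta^2/16+y^2}.$$

This function is strictly convex, and its derivative vanishes at $y=\beta$. So an optimal schedule solves the equation whenever a solution exists.

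(b) Put $\beta'=\beta-f_1$, $\phi=\sum_{j\ge2}f_j$ and $K=3n\phi^2$. Define

$$\boldsymbol g=(K,f_2,\dots,f_n),\qquad c=\frac1{K(K+\beta')},\qquad\boldsymbol A=\boldsymbol I-c\,\boldsymbol g\boldsymbol g^\intercal.$$

Since $c\|\boldsymbol g\|_2^2<1$, we have $\boldsymbol A\succ\mathbf 0$. Thus $\boldsymbol\Sigma=\boldsymbol A^2$ has square root $\boldsymbol A$, and it has the required form with $\kappa=2c-c^2\|\boldsymbol g\|_2^2>0$.

Let $y=\sum_{j\ge2}f_j\pi_j$. For all $\boldsymbol\pi\in\boldsymbol\Pi$,

$$(\boldsymbol A\boldsymbol\pi)_1=\frac{\beta'\pi_1-y}{K+\beta'},\qquad(\boldsymbol A\boldsymbol\pi)_j\ge1-\frac{2n\phi}{K}>0\quad(j\ge2).$$

Let $\boldsymbol b^\intercal$ be the sum of rows $2,\dots,n$ of $\boldsymbol A$. Set $\gamma=1$ and $\boldsymbol\mu=C\mathbf 1-\boldsymbol b+\boldsymbol e_1$, where $\boldsymbol e_1$ is the first unit vector. The objective is a constant plus

$$(\pi_1-1)+\frac{|\beta'\pi_1-y|}{K+\beta'}.$$

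This expression is non-negative, and it vanishes exactly at the solutions of $\boldsymbol f^\intercal\boldsymbol\pi=\beta$. □

For the matrices in (a), $\boldsymbol\Sigma^{1/2}$ is a positive combination of $\boldsymbol I$ and $\boldsymbol f\boldsymbol f^\intercal$, so the $\ell_1$ problem is solved by sorting [16, Proposition 3]. For the matrices in (b), the $\ell_2$ problem is covered by Theorem 1. This completes the table in Section 1.3.

**Remark 1.** The matrix in (a) equals $(\alpha+\|\boldsymbol f\|_2^2)\boldsymbol I-(\|\boldsymbol f\|_2^2\boldsymbol I-\boldsymbol f\boldsymbol f^\intercal)$, so it has $n-1$ negative factors. Hence the restriction on $r$ in Theorem 1 cannot be dropped unless P = NP.

## 5. Multi-objective optimization perspective

A decision maker usually wants to see the trade-off between mean and standard deviation before choosing $\gamma$. In [16], it is sampled by solving (1.1) repeatedly. The vertex list of Section 3.1 does not depend on $\gamma$, so it serves all values at once.

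**Corollary.** *For fixed $m$ and $r$, and $\boldsymbol\Sigma$ given by (1.2), one can compute in polynomial time a list of schedules that contains an optimal solution of DR-PTFT$(\ell_2)$ for every $\gamma\ge0$. If $\tilde{\boldsymbol p}\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ\mathbf 0$, the list also contains a maximizer of $\mathbb P[\boldsymbol\pi^\intercal\tilde{\boldsymbol p}\le D]$ over $\boldsymbol\Pi$ for every target $D\ge\min_{\boldsymbol\pi\in\boldsymbol\Pi}\boldsymbol\mu^\intercal\boldsymbol\pi$.*

*Proof.* The first claim follows from the proof of Theorem 1. For the second, the probability is an increasing function of $(D-\boldsymbol\mu^\intercal\boldsymbol\pi)/\|\boldsymbol\Sigma^{1/2}\boldsymbol\pi\|_2$. Let $\gamma\ge0$ be the maximum of this ratio. Then $\boldsymbol\mu^\intercal\boldsymbol\pi+\gamma\|\boldsymbol\Sigma^{1/2}\boldsymbol\pi\|_2\ge D$ on $\boldsymbol\Pi$, with equality exactly at the maximizers. □

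## 6. Conclusion

For dependent jobs, neither of the two norms is uniformly easier than the other. With a fixed number of machines, the $\ell_2$ formulation is solvable exactly in polynomial time under any fixed number of negative factors, however strong the resulting correlations are. Its $\ell_1$ substitute is NP-hard with a single such factor. For a single positive factor added to a multiple of the identity, the roles are exchanged.

These are complexity results. The exponent in Theorem 2 is large, and we have not evaluated the algorithm experimentally, although it needs only an assignment solver and a convex hull routine. The reductions in Section 4 establish NP-hardness in the ordinary sense only. When $m$ is part of the input, our bound is quasi-polynomial, and we do not know whether a polynomial algorithm exists for fixed $r\ge1$.

## References

[1] Y. Berstein, S. Onn, Nonlinear bipartite matching, Discrete Optimization 5 (2008) 53–65.

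[2] R. P. Brent, The parallel evaluation of general arithmetic expressions, Journal of the ACM 21 (1974) 201–206.

[3] P. J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

[4] Z. Chang, J.-Y. Ding, S. Song, Distributionally robust scheduling on parallel machines under moment uncertainty, European Journal of Operational Research 272 (2019) 832–846.

[5] R. L. Daniels, J. E. Carrillo, β-robust scheduling for single-machine systems with uncertain processing times, IIE Transactions 29 (1997) 977–985.

[6] E. Delage, Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, Operations Research 58 (2010) 595–612.

[7] D. Fernández-Baca, G. Slutzki, Parametric problems on graphs of bounded tree-width, Journal of Algorithms 16 (1994) 408–430.

[8] I. Gessel, R. P. Stanley, Stirling polynomials, Journal of Combinatorial Theory, Series A 24 (1978) 24–33.

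[9] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. thesis, University of California, Berkeley, 1980.

[10] P. Hrubeš, A. Yehudayoff, Shadows of Newton polytopes, in: 36th Computational Complexity Conference, 2021.

[11] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 85–103, 1972.

[12] E. H. Kuo, Applications of graphical condensation for enumerating matchings and tilings, Theoretical Computer Science 319 (2004) 29–57.

[13] E. L. Lawler, A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness, Annals of Discrete Mathematics 1 (1977) 331–342.

[14] J. Matoušek, Lectures on Discrete Geometry, Springer, 2002.

[15] E. Nikolova, J. A. Kelner, M. Brand, M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, in: European Symposium on Algorithms, 552–563, 2006.

[16] A. Novak, A. Gnatowski, P. Sucha, Distributionally robust scheduling algorithms for total flow time minimization on parallel machines using norm regularizations, European Journal of Operational Research 302 (2022) 438–455.

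[17] S. Onn, U. G. Rothblum, Convex combinatorial optimization, Discrete & Computational Geometry 32 (2004) 549–566.

[18] Polyhedral structures for parametric linear programs, arXiv:2612.23316, 2026.

[19] J. Vuillemin, A unifying look at data structures, Communications of the ACM 23 (1980) 229–239.

[20] C. W. Wu, K. N. Brown, J. C. Beck, Scheduling with uncertain durations: Modeling β-robust scheduling with constraints, Computers & Operations Research 36 (2009) 2348–2356.

[21] Y. Zhang, Z.-J. M. Shen, S. Song, Exact algorithms for distributionally β-robust machine scheduling with uncertain processing times, INFORMS Journal on Computing 30 (2018) 662–676.
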